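# Learning Polynomials from Their Values Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average-case complexity of learning an integer-valued polynomial when the learner sees its values but never the arguments. If the values are presented in a worst-case order, the range of the polynomial cannot even be identified in the limit.

We prove that random presentations allow learning in polynomial time. The hidden arguments may be drawn independently from any non-increasing distribution on the natural numbers. Suppose that the degree and the bit length of the coefficients are at most $N$. Let $f(M)$ be the probability of an argument being at least $M$, where $M$ is a fixed power of $N/\delta$. If $f(M)>0$, then $M/f(M)$ values suffice to find, with probability $1-\delta$, a linear reparametrization of the target with exactly the same range on the integers. No genericity assumption or unproved hypothesis is needed.

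The proof rests on a congruence between the power sums of the values modulo a prime and the Grunsky coefficients of the inverse of the polynomial.

## 1 Introduction

A central aim of average-case analysis in inductive inference is to find out which sources of information permit efficient learning once the data are random rather than adversarial. Positive data, in the sense of Gold [6], are the classical test. For example, Reischuk and Zeugmann [14] learn one-variable patterns efficiently on average from strings obtained by hidden substitutions.

Stephan and Zeugmann [16] set up an average-case framework for polynomials. Their learner receives pairs $(x,g(x))$, where $x$ follows a non-increasing distribution on $\mathbb N$. Over finite fields, they supply remainders of $g$ modulo known polynomials. In both models every example tells the learner where the target was evaluated, and hence gives linear equations for its coefficients.

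We ask whether the arguments are needed at all. The learner now sees only the integers $g(x)$, that is, positive data for the range of $g$. Interpolation is no longer available, since every example introduces a new unknown. Identification by enumeration has exponentially many polynomials to search.

The closest earlier work comes from cryptanalysis, where the presumed hardness of this task had been used in a protocol. Vivek, Murthy and Kumaraswamy [18] recover a monotonic integer polynomial from its outputs, given bounds on the coefficients and inputs. Their time analysis is heuristic and exponential in the degree. Our algorithm needs random arguments, and its running time is provably polynomial, also in the degree. Kopparty [8] treats a different loss of information: over a finite field, the arguments are known but only a character of each value is given.

**Definition 1.** Write an integer-valued polynomial as $g(x)=\sum_k a_k\binom xk$ with $a_k\in\mathbb Z$. It has *length at most $N$* if $\deg g\le N$ and all $|a_k|\le 2^N$. A distribution $(p_x)_{x\in\mathbb N}$ is *admissible* if $p_0\ge p_1\ge\cdots$. We put $f(M)=\sum_{x\ge M}p_x$.

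The admissible distributions include those of [16] and the uniform distributions on $\{0,\dots,B\}$.

**Theorem 2.** *There are a constant $C$ and a deterministic algorithm with the following properties. It receives $N\ge2$ and a finite set $V\subset\mathbb Z$, and runs in time polynomial in $N$ and the bit length of $V$.*

*Let $g$ be any nonconstant integer-valued polynomial of length at most $N$, let $0<\delta<1$, and put $M=\lceil(N/\delta)^C\rceil$. Draw $X_1,\dots,X_t$ independently from an admissible distribution with $t\,f(M)\ge M$, and let $V=\{g(X_1),\dots,g(X_t)\}$. Then, with probability at least $1-\delta$, the algorithm outputs a polynomial*
$$\hat g(x)=g(\lambda x+\mu),\quad \lambda,\mu\in\mathbb Q,\qquad\text{with}\qquad \hat g(\mathbb Z)=g(\mathbb Z).$$
*If $g$ satisfies no identity $g(c-x)=g(x)$, then moreover $\lambda=\pm1$ and $\mu\in\mathbb Z$.*

For uniform arguments from $\{0,\dots,B\}$ with $B\ge 2M$, just $2M$ values suffice, however large $B$ is.

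Some reparametrization is unavoidable. Under the uniform distribution on $\{0,\dots,2B\}$, the polynomials $g(x)$ and $g(2B-x)$ give identically distributed values, and so do $(2x+1)^2$ and $(4(x-B)+1)^2$. Randomness and a condition on $f$ are needed as well.

**Proposition 3.** (1) *No learner identifies $g(\mathbb Z)$ in the limit from every enumeration of $g(\mathbb N)$, for all integer-valued $g$.*

(2) *Finding $g(\mathbb Z)$ with probability $2/3$ for all targets of length at most $N$, where $N\ge2$, requires $t\,f(N)\ge1/3$.*

*Proof.* For $m\ge2$, the polynomial $g_m(x)=x+\binom xm$ maps $\mathbb N$ into $\mathbb N$, agrees with $x$ on $\{0,\dots,m-1\}$, and has $g_m(\mathbb Z)\ne\mathbb Z$. For large $m$, a locking sequence [1] for the target $x$ extends to an enumeration of $g_m(\mathbb N)$, on which the learner fails. For (2), the samples for $x$ and $g_N$ coincide with probability at least $1-t f(N)$. ∎

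Our learner counts how often each remainder modulo a small prime occurs among the values. From these counts it computes part of the Grunsky matrix of the inverse of $g$. This part leaves only polynomially many candidates, which are then tested against the values.

Several ingredients are borrowed. Faber polynomials and Grunsky coefficients are classical [13]. Pakovich and Muzychuk [11] used Schur rings to study the series of an inverse polynomial. Computing the differential equation of an algebraic function from its series is a standard method [2]. We know of no earlier source for the congruence in Theorem 8 or for the reconstruction built on it.

A polynomial $h\in\mathbb Q[x]$ is a *left factor* of $g$ if $g=h\circ k$ for some $k\in\mathbb Q[x]$. Two polynomials are *equivalent* if they differ by an invertible linear substitution over $\mathbb Q$. A polynomial of prime degree $\ell$ is *special* if, up to composition with complex linear polynomials on both sides, it is $x^\ell$ or the Chebyshev polynomial $T_\ell$.

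A partition of $\mathbb Z/n$ is a *Schur partition* if $\{0\}$ is a class, the negative of each class is a class, and the span of the indicator functions of the classes is closed under convolution.

We use polynomial-time linear algebra, rational root finding and rational reconstruction [5], together with the following results.

**Proposition 4.**

1. (Linnik; see [7, Chapter 18].) *There is a constant $L$ such that, for $n\ge2$ and $B\ge n^L$, every reduced residue class modulo $n$ contains $\Omega(B/(n^2\log B))$ primes up to $B$.*
2. (Paredes and Sasyk [12, Theorem 1.2].) *Let $F\in\mathbb Z[x,z]$ be irreducible over $\mathbb Q$, with $\deg_zF\ge2$, total degree at most $D$, and coefficients bounded by $2^D$. For $B\ge1$, the polynomial $F(x,\cdot)$ has an integer root for at most $D^{O(1)}B^{1/2}$ integers $|x|\le B$.*
3. (Ritt [15]; Fried [4], see also [17].) *If $A\circ k=B\circ k'$, where $\deg k=\deg B$ and $\deg k'=\deg A$ are distinct primes, then $k$ or $k'$ is special. A polynomial of prime degree whose monodromy group is not doubly transitive is special.*
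4. (Leung and Man [9]; see [10, Theorem 3.3].) *Every Schur partition of $\mathbb Z/n$ has one of these forms:*
   - (a) *all nonzero elements form one class;*
   - (b) *the classes are the orbits of a subgroup of $(\mathbb Z/n)^*$;*
   - (c) *it is the product of Schur partitions of two proper direct factors;*
   - (d) *there are subgroups $0\ne U_1\le U_2\ne\mathbb Z/n$, both unions of classes, such that every class outside $U_2$ is a union of $U_1$-cosets, and the images of the classes modulo $U_1$ form a Schur partition.*

Section 2 develops the structure of the inverse series. Section 3 obtains candidates from the remainders of the values. Section 4 presents the learner and proves Theorem 2.

## 2 The Inverse of a Polynomial

Let $g\in\mathbb Q[x]$ have degree $n\ge2$ and leading coefficient $a>0$. For $a<0$, all definitions refer to $-g$.

Choose $\mu\in\mathbb Q$ so that the monic real polynomial $G(x)=g(a^{-1/n}x+\mu)$ has no term $x^{n-1}$. We call $G$ the *normal form* of $g$. There is a unique series
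$$\varphi(w)=w+\sum_{j\ge1}c_jw^{-j}\qquad\text{with}\qquad G(\varphi(w))=w^n .$$
Its *Grunsky coefficients* $\gamma_{ij}=\gamma_{ji}$ are defined by
$$\sum_{i,j\ge1}\gamma_{ij}v^{-i}w^{-j}=-\log\frac{\varphi(v)-\varphi(w)}{v-w}=-\log\Big(1-\sum_{i,j\ge1}c_{i+j-1}v^{-i}w^{-j}\Big).\tag{1}$$
In particular, $\gamma_{1j}=c_j$ and
$$\gamma_{ij}=c_{i+j-1}+(\text{a polynomial in }c_1,\dots,c_{i+j-3}).\tag{2}$$

Let $\varphi^0$ and $\gamma^0_{ij}$ be the same objects for the monic rational polynomial $g(x+\mu)/a$. Then
$$\gamma_{ij}=a^{(i+j)/n}\gamma^0_{ij}.\tag{3}$$
If $g$ has length at most $N$, Lagrange inversion and (1) show that the rational number $\gamma^0_{ij}$ has bit length polynomial in $N+i+j$.

We embed $\mathbb C(x)$ into $\mathbb C((1/w))$ by $x=\varphi(w)$, and write $y=w^n=G(x)$ and $\partial=d/dy$. The *degree* of a series is its largest exponent of $w$. For polynomials in $x$ this is the usual degree. Hence *a polynomial in $x$ whose series has only negative exponents is zero.*

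The *Faber polynomial* $\Phi_i$ is the polynomial in $x$ of degree $i$ with
$$\Phi_i=w^i+i\sum_{j\ge1}\gamma_{ij}w^{-j}$$
(see [13, Chapter 3]). We put $\Phi_0=1$. Since $\Phi_n=G$, the numbers $c_1,\dots,c_{n-1}$ determine $G$. For $i\ge1$ we also use
$$\Psi_i=\Phi_i-\frac ni\,y\partial\Phi_i=\sum_{j\ge1}(i+j)\gamma_{ij}w^{-j}.$$

**Lemma 5.** (1) *For all $i,j\ge1$,*
$$(i+j+n)\,\gamma_{i,j+n}=-j\sum_{l=1}^{n-1}(i+l)\,\gamma_{il}\,\gamma_{n-l,j}.\tag{4}$$

(2) *If $g=h\circ k$ over $\mathbb Q$, with $\deg h\ge2$ and $k$ monic of degree $d$, then the Grunsky coefficients of $h$ are $d\gamma_{di,dj}$. Left factors of $g$ of equal degree are equivalent.*

*Proof.* For $0<l<n$ we have
$$\frac n{n-l}\,\partial\Phi_{n-l}=w^{-l}-\sum_j j\gamma_{n-l,j}w^{-j-n}.$$
Multiply by $(i+l)\gamma_{il}$, sum over $l$, and subtract from $\Psi_i$. The difference has degree at most $-n$. Its product with $G'(x)$ is a polynomial with only negative exponents, so it is zero. Comparing coefficients gives (4).

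For (2), write $G=H\circ\tilde k$, where $H$ is the normal form of $h$ and $\tilde k$ is monic. Then $\tilde k(x)=\varphi_H(w^d)$. Thus $\Phi^H_i(\tilde k(x))$ is $w^{di}$ plus negative powers, and it equals $\Phi_{di}$. This gives the formula. For $i=1$ it gives $\tilde k=\Phi_d$, so $d$ determines $k$ up to an additive constant. The assertion about linear left factors is trivial. ∎

The roots of $G(X)-y$ are $x_s=\varphi(\zeta^sw)$, where $s\in\mathbb Z/n$ and $\zeta$ is a primitive $n$-th root of unity. The Galois group $\Gamma$ over $\mathbb C(y)$ permutes them and contains the cycle $s\mapsto s+1$.

In the permutation module $\mathbb C^n$, the vectors $e_r=(\zeta^{-rs}/n)_s$ are eigenvectors of this cycle with distinct eigenvalues. So every irreducible summand is spanned by some of the $e_r$. This partitions $\mathbb Z/n$ into sets that we call *cells*.

The cells form a Schur partition. Indeed, the matrices commuting with $\Gamma$ are circulants. They include the all-ones matrix and are closed under transposition and entrywise multiplication. The Fourier transform maps them onto the span of the indicator functions of the cells, and turns these two operations into negation and convolution.

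For $F\in\mathbb C(x)$, let the *section* $F_r$ be the part of its series with exponents congruent to $r$ modulo $n$. We say that $F$ is *supported in* $I$ if $F_r=0$ for all $r\notin I$.

Finally, put $\Delta(y)=\prod_\xi(y-G(\xi))$, where $\xi$ runs over the $n-1$ zeros of $G'$ with multiplicity. Since $G'(x)$ divides $\Delta(G(x))$, the derivation $\Delta\partial$ preserves $\mathbb C[x]$. So does every operator $\Delta^s\partial^s$.

**Lemma 6.** *Let $I$ be a cell.*

1. *For $F\in\mathbb C(x)$, the sections $F_r$ with $r\in I$ are all zero or all nonzero.*
2. *$\Phi_i$ is supported in the cell of $i$. Thus $\gamma_{ij}=0$ unless $i$ and $-j$ share a cell, and the functions supported in $I$ form a space of dimension $|I|$ over $\mathbb C(y)$.*
3. *If a nonzero polynomial $F$ of degree at most $D$ is supported in $I$, then $\deg F_r\ge-nD-n^4$ for all $r\in I$.*

*Proof.* The map $(\lambda_s)\mapsto\sum_s\lambda_sF(x_s)$ commutes with $\Gamma$ and sends $e_r$ to $F_r$. Its kernel is a submodule, which proves (1).

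The vector $\sum_{r\in I}e_r$ is the projection of the unit vector at $s=0$ onto a summand. It is therefore fixed by the stabilizer of $x_0$. Hence $\sum_{r\in I}(\Phi_i)_r$ lies in $\mathbb C(x)$. It is integral over $\mathbb C[y]$, so it is a polynomial. For $i\notin I$ it has only negative exponents and vanishes. The dimension follows because $\Phi_0,\dots,\Phi_{n-1}$ is a basis of $\mathbb C(x)$ over $\mathbb C(y)$.

For (3), consider the Wronskian $W=\det\big((\Delta\partial)^sF_{r'}\big)$, with $0\le s<|I|$ and $r'\in I$. By (1), the sections are linearly independent, so $W\ne0$. The entries are sections of polynomials, hence integral over $\mathbb C[y]$. Each element of $\Gamma$ multiplies $W$ by a root of unity. Thus a power of $W$ lies in $\mathbb C[y]$, and $\deg W\ge0$.

Since $\Delta\partial$ raises degrees by less than $n^2$, we also have $\deg W\le\deg F_r+nD+n^4$. ∎

Call $g$ *balanced* if $n\ge3$ and the residues $1$ and $-1$ lie in the same cell.

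**Lemma 7.** *If $g$ has degree $n\ge2$ and is not balanced, then $g(x)=h((x-\mu)^\ell)$ for some $h\in\mathbb Q[x]$ and $\ell\ge2$.*

*Proof.* We must show that $G$ is a polynomial in some $x^\ell$. This is clear for $n=2$. Otherwise the cells separate $1$ from $-1$.

We claim that every Schur partition separating $1$ from $-1$ has the following property. There are $m\mid n$ and a subgroup $\Lambda\le(\mathbb Z/m)^*$ with $-1\notin\Lambda$ such that every class maps into one $\Lambda$-orbit modulo $m$.

Apply Proposition 4(4). Case (a) cannot occur, and in case (b) we take $m=n$. In case (c), one of the two factors still separates $1$ from $-1$. In case (d), the quotient by $U_1$ does, because the class of $1$ is a union of $U_1$-cosets. The claim follows by induction on $n$.

For $d\mid m$, the multiples of $d$ are thus a union of cells. By Lemma 6(2), $\Phi_d$ is a series in $w^d$. Every polynomial in $x$ that is a series in $w^d$ is then a polynomial in $\Phi_d$, as one sees by repeatedly removing the leading term. In particular, this holds for $G$.

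Next we find a prime $\ell\mid m$ for which $\Phi_\ell$ is special.

- If $m$ is even, take $\ell=2$.
- If $m$ has distinct prime factors $\ell$ and $\ell'$, then $\Phi_{\ell\ell'}$ is a polynomial both in $\Phi_\ell$ and in $\Phi_{\ell'}$. Proposition 4(3) applies.
- If $m$ is a power of an odd prime $\ell$, then $\Lambda$ has odd order. So $\varphi$ has no exponent congruent to $-1$ modulo $\ell$. The roots of $\Phi_\ell(X)=\Phi_\ell(x)$ are the $\varphi(\omega w)$ with $\omega^\ell=1$. They satisfy $\sum_\omega\omega\varphi(\omega w)=0$ and $\sum_\omega\omega^{-1}\varphi(\omega w)\ne0$. Hence the sum-zero permutation module of the monodromy group of $\Phi_\ell$ is reducible. The group is not doubly transitive, and Proposition 4(3) applies again.

Finally, $c_1=\gamma_{11}=0$ by Lemma 6(2). So $\Phi_\ell=x^\ell-\ell c_1x^{\ell-2}+\cdots$ has no terms of degree $\ell-1$ or $\ell-2$. For $\ell\ge3$ this excludes the Chebyshev case. Therefore $\Phi_\ell=x^\ell+\text{const}$, and $G$ is a polynomial in $x^\ell$. ∎

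## 3 Learning from Remainders of the Values

From now on $g$ is integer-valued of length at most $N$. For a prime $p>\deg g$, its *histogram modulo $p$* is
$$\nu_p(b)=|\{x\in\mathbb F_p: g(x)=b\}|,\qquad b\in\mathbb F_p.$$
The histogram determines the power sums $S_k(p)=\sum_{x\in\mathbb F_p}g(x)^k$. Until Theorem 13 we keep the assumptions $n\ge2$ and $a=a_n/n!>0$.

**Theorem 8.** *Let $p>n$ be a prime not dividing $a_n$. Then every $j\gamma^0_{ij}$ is $p$-integral. If $k\ge1$ and $p-1$ does not divide $nk$, then*
$$S_k(p)\equiv a^k\sum_{\substack{i,j\ge1\\ ip+j=nk}}j\gamma^0_{ij}\pmod p.$$

*Proof.* The series $(g(x+\mu)/a)^{1/n}$ has $p$-integral coefficients, and so does its compositional inverse $\varphi^0$. Differentiating (1) gives
$$\frac{(\varphi^0)'(w)}{\varphi^0(v)-\varphi^0(w)}=\frac1{v-w}-\sum_{i,j\ge1}j\gamma^0_{ij}v^{-i}w^{-j-1}.\tag{5}$$
The sum is the logarithmic derivative of a $p$-integral series with constant term $1$. This proves integrality.

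For a polynomial $F$ over $\mathbb F_p$, checking monomials shows that
$$\sum_{x\in\mathbb F_p}F(x)=-[x^{-1}]\frac{F(x)}{x^p-x}.$$
Take $F(x)=g(x+\mu)^k$ and substitute $x=\varphi^0(w)$ in this residue. Since $\varphi^0(w)^p=\varphi^0(w^p)$ in characteristic $p$, we get
$$S_k(p)=-[w^{-1}]\;a^kw^{nk}\frac{(\varphi^0)'(w)}{\varphi^0(w^p)-\varphi^0(w)}.$$
Now insert (5) with $v=w^p$. The term $1/(w^p-w)$ contributes nothing, because $p-1\nmid nk$. ∎

**Example 9.** For $g=x^3+Ax+B$ we have $c_1=-A/3$ and $c_2=-B/3$. Hence, for primes $p\ge5$,
$$A\equiv-3S_{(p+1)/3}(p)\ \text{ if }p\equiv2\pmod 3,\qquad B\equiv-\tfrac32S_{(p+2)/3}(p)\ \text{ if }p\equiv1\pmod 3.$$
Take $g=x^3+2x+4$. Its values modulo $5$, in sorted order, are $1,1,2,2,4$. So $S_2(5)=1$ and $A\equiv2$. Modulo $7$ they are $0,1,2,2,4,6,6$. So $S_3(7)=2$ and $B\equiv4$.

As long as $nk<2p$, Theorem 8 reveals only coefficients $c_j$ with $j$ coprime to $n$. For composite $n$ we need further rows of the Grunsky matrix. These appear mixed with distant entries of the earlier rows. The next lemma lets us compute and subtract those entries.

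**Lemma 10.** *Let $A$ be a section of $\Psi_i$, scaled to have rational coefficients. From the terms of $A$ with exponent at least $-4n^5$ one can decide whether $A=0$. If $A\ne0$, one can compute in polynomial time a nonzero operator $L\in\mathbb Q[y][\partial]$ with $L\Psi_i=0$. One can then compute the coefficient of any $w^{-j}$ in $A$ in time polynomial in $N+i+j$.*

*Proof.* Let $I$ be the cell of $i$. Consider operators $L=\sum_{s\le o}q_s(y)(y\partial)^s$ with $o\le n$ and $\deg_yq_s\le n^3$. Then $\Delta^{n+1}L\Psi_i$ is a polynomial of degree at most $2n^4$ supported in $I$.

Suppose $A\ne0$, so that its residue lies in $I$. By Lemma 6(3), either $L\Psi_i=0$ or $\deg LA\ge-3n^5$. Taking $L=1$ gives the zero test. The terms of $LA$ with exponent at least $-3n^5$ depend only on the given terms of $A$. Thus $L\Psi_i=0$ is equivalent to a known rational linear system for the $q_s$.

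The $|I|+1$ polynomials $\Delta^{n+1}(y\partial)^s\Psi_i$, $0\le s\le|I|$, have degree below $n^3$. They are dependent over $\mathbb C(y)$ by Lemma 6(2). Their coordinates in the basis $1,x,\dots,x^{n-1}$ have degree below $n^2$ in $y$. By Cramer's rule, our system has a nonzero solution for $o=|I|$. It has none for smaller $o$, since $L$ must annihilate all $|I|$ sections of $\Psi_i$. We take a solution of least order.

Write $L=y^d\chi(y\partial)+(\text{lower powers of }y)$, where $\chi\ne0$ has degree at most $|I|$. The degrees of the $|I|$ sections, divided by $n$, are distinct roots of $\chi$. So there are no other roots, and $\chi(-j/n)\ne0$ for $j>3n^5$. Therefore $LA=0$ is a recurrence that determines all further coefficients. ∎

**Lemma 11.** *There is a bound $Z=N^{O(1)}$ with the following property. Suppose we know $n$ and, for each $\sigma=\pm1$, the histograms modulo $Z$ primes $p\equiv\sigma\pmod n$, all larger than $Z$ and not dividing $a_n$. Then, in time polynomial in the largest of these primes, we can compute:*

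1. *the numbers $|\gamma_{ij}|^n$ for $i,j\le3n^4$ with $i\equiv j\pmod n$, and the quotients $\gamma_{ij}/\gamma_{i'j'}$ of nonzero such coefficients with $i\equiv i'\pmod n$;*
2. *a nonzero polynomial in $\mathbb Q[y]$ that vanishes at all critical values of $g$.*

*Proof.* For $p\equiv\sigma$ and $j\equiv-\sigma i\pmod n$, put $E_{ij}=a^{(ip+j)/n}j\gamma^0_{ij}\bmod p$. If $i+j<p-1$, Theorem 8 reads
$$S_{(ip+j)/n}(p)=E_{ij}+\sum_{1\le i'<i}E_{i',\,j+(i-i')p}.\tag{6}$$
By (3) and Fermat's theorem,
$$E_{ij}^n\equiv(j\gamma_{ij})^n,\qquad \frac{E_{ij}}{E_{i'j'}}\equiv\frac{j\gamma_{ij}}{j'\gamma_{i'j'}}\quad\text{if }i\equiv i'\ (\mathrm{mod}\ n)\text{ and }E_{i'j'}\ne0.\tag{7}$$
The right-hand sides are rational numbers independent of $p$.

Take $\sigma=-1$ and process the rows $i=1,\dots,3n^4$ in order. Suppose all needed entries of earlier rows are available. Then (6) gives $E_{ij}$ for $j\le4n^5$ and for every remaining prime.

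A nonzero $\gamma^0_{ij}$ in this range has $N^{O(1)}$ bits, so it vanishes modulo only $N^{O(1)}$ primes. We can therefore tell which of these entries are zero. If all are, then $E_{ij}=0$ for every $j\equiv i$, by Lemma 10.

Otherwise fix a nonzero entry as the pivot of the row, and discard the primes modulo which it vanishes. Chinese remaindering and rational reconstruction applied to (7) give the $n$-th power of the pivot. They also give its quotients with the other entries in this range and with the pivots of earlier congruent rows.

We now know the initial terms of $(\Psi_i)_{-i}$ up to scale. Lemma 10 extends them as far as later rows require in (6), which is polynomially far. By (7), the extended quotients give the corresponding $E_{ij}$.

The number of discarded primes and the lengths of all reconstructed numbers are $N^{O(1)}$, independently of $Z$. So a polynomial $Z$ suffices, and (1) follows.

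For (2), process the first row with $\sigma=1$. It gives the section $(\Psi_1)_1$, which is zero only if $\Psi_1=0$. We obtain $L\ne0$ with $L\Psi_1=0$, taking $L=1$ in the zero case. The operator $L\circ(1-ny\partial)$ annihilates the algebraic function $x(y)$, which is branched over every critical value. The coefficient of the highest power of $\partial$ in this operator must vanish at all these values. ∎

The next lemma is the main reconstruction step. Every real number in it is a rational multiple of a power of $a^{1/n}$. We store such a number by its sign and the $n$-th power of its absolute value. By the homogeneity in (3), only numbers with rational quotient are ever added. All arithmetic is therefore exact and efficient, although $a$ is unknown.

**Lemma 12.** *If $g$ is balanced, the data in Lemma 11(1) yield, in polynomial time, a list of at most $2n$ polynomials that contains $G$.*

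*Proof.* Let $I\subset\{1,\dots,n-1\}$ be the cell of $1$. Then $I=n-I$ and $|I|\ge2$. By Lemma 6(2), $\gamma_{ij}=0$ whenever exactly one of $i,j$ has its residue in $I$.

*Step 1: Nonvanishing.* Let $F$ be a nonzero constant linear combination of the $\Phi_l$, $l\in I$, and let $r\in I$. We claim that $F_r$ has a term $w^{-j}$ with $0<j\le2n^4$.

The polynomial $\Delta\cdot(ny\partial-r)F$ has degree below $n^2$ and is supported in $I$. It is nonzero, because $F_{r'}\ne0$ for $r'\in I\setminus\{r\}$. The operator $ny\partial-r$ removes the only possible nonnegative power $w^r$ from $F_r$. Lemma 6(3) now gives a term with $j\le n^4+n^3+n^2$, proving the claim.

For $l\in I$, let $u_l$ be the column vector $(\gamma_{jl})_j$, where $j\equiv1\pmod n$ and $j\le2n^4+n$. The claim has two consequences:

- the $u_l$ are linearly independent, even when restricted to $j\le2n^4$;
- for every $l\in I$ there is a $j\le2n^4$ with $j\equiv l\pmod n$ and $\gamma_{lj}\ne0$.

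*Step 2: The vectors $u_l$ up to scale.* The data determine all $\gamma_{ij}$ with $i\equiv j\equiv1$ and $i,j\le 3n^4$ up to one common sign. We guess this sign. Put
$$P=\sum_{l\in I}u_lu_{n-l}^{\mathsf T},\qquad Q=\sum_{l\in I}l\,u_lu_{n-l}^{\mathsf T}.$$
Equation (4) for $(i,j)$ gives $iP_{ij}+Q_{ij}$. For $(j,i)$ it gives $(j+n)P_{ij}-Q_{ij}$. So $P$ and $Q$ are known, and they are rational up to a common factor.

The column space of $P$ is the span of the $u_l$. On it there is a unique linear map $T$ with $TP=Q$, namely $Tu_l=lu_l$. The eigenvalues of $T$ give $I$. Its rational eigenvectors give vectors $\theta_lu_l$, with unknown real $\theta_l\ne0$. Expressing $P$ in these vectors gives the products $\theta_l\theta_{n-l}$.

*Step 3: The coefficients up to signs.* Extend $\theta$ periodically modulo $n$, and put $\eta_{ij}=\theta_i\theta_j\gamma_{ij}$ for indices with residues in $I$. For $i\in I$, equation (4) becomes
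$$(i+j+n)\,\theta_i\gamma_{i,j+n}=-j\sum_{l\in I}\frac{(i+l)\,\eta_{il}}{\theta_l\theta_{n-l}}\;\theta_{n-l}\gamma_{n-l,j}.\tag{8}$$
For $j\equiv1$ and $j\le2n^4$, this is a known linear system for the $\eta_{il}$, $l\in I$. By Step 1 it has a unique solution.

Multiplied by $\theta_j$, equation (8) then generates all $\eta_{ij}$ with $i\in I$ and $j\le2n^4$. For each $l\in I$, choose $j\equiv l$ with $\gamma_{lj}\ne0$. Since $|\gamma_{lj}|$ is part of the data, we obtain $\theta_l^2=|\eta_{lj}|/|\gamma_{lj}|$.

Let $\varepsilon_l$ be the sign of $\theta_l$. We now know $\varepsilon_i\varepsilon_j\gamma_{ij}$ for all $i,j\in I$. Negating all signs changes nothing, so we may assume $\varepsilon_1=1$.

*Step 4: The signs.* Maintain a set $J\subset I$ of indices with known sign, initially $J=\{1\}$. For $W=2,\dots,n$ we determine $c_{W-1}$. At the start of round $W$, all elements of $J$ are below $W$. By (2), any one of the numbers $\gamma_{i,W-i}$ determines $c_{W-1}$ and all the others.

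If some $i\in J$ has $\gamma_{i,W-i}=0$ or $W-i\in J$, then this entry is known, and the round is finished.

Otherwise guess the sign of $c_{W-1}=\gamma_{1,W-1}$, whose absolute value is known. Compute the nonzero numbers $\gamma_{i,W-i}$, $i\in J$, and compare them with Step 3. This reveals $\varepsilon_{W-i}$ for all $i\in J$. The set $W-J$ is disjoint from $J$, so $J$ doubles in size.

There are thus at most $\log_2n$ guesses in Step 4, and at most $2n$ branches in all. The correct branch finds $c_1,\dots,c_{n-1}$ and hence $G$. Any branch exceeding the polynomial time bound of the correct one is stopped. ∎

**Theorem 13.** *There is a bound $Y=N^{O(1)}$ with the following property. From $N$ and the histograms of a nonconstant $g$ of length at most $N$ modulo all primes in $(N,Y]$, one can compute in polynomial time:*

1. *a finite set $\mathcal C\subset\mathbb Q$ containing every rational critical value of $g$;*
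2. *a list $\mathcal L$ of pairs $(R,m)$, with $R\in\mathbb Q[u]$ nonconstant and $1\le m\le N$, such that whenever $g=h\circ k$ over $\mathbb Q$ with $h$ balanced and $k$ monic, $h$ is equivalent to $R(\lambda x^m)$ for some $(R,m)\in\mathcal L$ and $\lambda\in\mathbb Q^*$.*

*Proof.* There is nothing to prove for linear $g$. Try every degree $2\le n\le N$ and both signs of $a$, negating the values and the results when $a<0$.

By Proposition 4(1), a polynomial $Y$ provides $N+1$ disjoint collections of primes as required in Lemma 11, apart from the condition $p\nmid a_n$. One collection satisfies this condition too, because $|a_n|\le2^N$. We run all choices under a polynomial time limit and merge their well-formed outputs. Consider a correct choice.

Lemma 11(2) gives $\mathcal C$. For each $d\mid n$, Lemma 5(2) converts the data of Lemma 11(1) into those of the left factor $h$ of degree $n/d$, if there is one. If $h$ is balanced, Lemma 12 lists its normal form $H=\sum_eH_ex^e$.

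It remains to pass to rational coefficients. We have $H_e=r_e\kappa^e$, where $\kappa$ is real and $\sum_e r_ex^e$ is a rational translate of $h$. Let $m$ be the greatest common divisor of the exponents $e\ge1$ with $H_e\ne0$. Write $m=\sum\tau_ee$ over these exponents, with integers $|\tau_e|\le n^2$. Then
$$\rho=\prod H_e^{\tau_e}=\kappa^m\lambda,\qquad\text{where }\lambda=\prod r_e^{\tau_e}\in\mathbb Q^*.$$
The polynomial $R(u)=\sum_eH_e(u/\rho)^{e/m}$ is rational, and $R(\lambda x^m)=\sum_er_ex^e$. We apply this conversion to every listed polynomial and put the rational results into $\mathcal L$. ∎

## 4 Learning from Random Values

We work under the assumptions of Theorem 2. Let $\mathcal X=\{X_1,\dots,X_t\}$, and put
$$\pi(x)=\Pr(x\in\mathcal X),\qquad K=\sum_x\pi(x).$$
Then $\pi$ is non-increasing, and
$$\tfrac12\min(1,tp_x)\le\pi(x)\le\min\big(1,K/(x+1)\big).$$
If $tp_M\ge1$, sum the lower bound over $x\le M$. Otherwise sum it over $x\ge M$. In both cases we get $K\ge M/2$.

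An event holds *with high probability* if it fails with probability at most $N^{O(1)}K^{-\Omega(1)}$. This is below $\delta$ when $C$ is large. We may also assume that $K$ exceeds any fixed power of $N$. The events that given disjoint sets meet $\mathcal X$ are negatively associated [3]. So their joint probabilities are at most the corresponding products.

Call $x\in\mathbb N$ *exceptional for* a nonconstant $h\in\mathbb Q[x]$ if $h(z)=g(x)$ has a rational solution $z$ that is not of the form $k(x)$ with $k\in\mathbb Q[x]$ and $g=h\circ k$.

If $h$ has degree and bit length at most $D\ge N$, then at most $D^{O(1)}B^{1/2}$ numbers $x\le B$ are exceptional for $h$. To see this, clear denominators and rescale $z$ so that $h(z)-g(x)$ is monic in $z$ with integer coefficients. Then apply Proposition 4(2) to its irreducible factors of degree at least two in $z$. These have bit length $D^{O(1)}$.

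Call $T\subset\mathbb N$ *thin* if $|T\cap[0,B]|\le N^{O(1)}B^{2/3}$ for all $B\ge1$. Summing the upper bound for $\pi$ over dyadic intervals gives
$$\sum_{x\in T}\pi(x)\le N^{O(1)}K^{2/3}.\tag{9}$$

**Lemma 14.** *Put $q_0=K^{1/10}$. With high probability, all of the following hold.*

1. *For $1\le q\le q_0$, each residue class modulo $q$ contains $K/q+O(K^{3/4})$ elements of $\mathcal X$.*
2. *At most $K^{3/4}$ elements of $\mathcal X$ are exceptional for $g$.*
3. *At most $K^3/1000$ three-element subsets of $\mathcal X$ lie in one residue class modulo some $q>q_0$.*
4. *For all primes $p\in(N,Y]$ and all $b$, the integer nearest to $p\,|\{v\in V:v\equiv b \pmod p\}|/|V|$ is $\nu_p(b)$.*

*Proof.* By monotonicity, each count in (1) has mean $K/q+O(1)$. Its variance is at most $K$. Chebyshev's inequality and a union bound over at most $q_0^2$ classes give (1). Statement (2) follows from (9) and Markov's inequality.

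Monotonicity also gives $\sum_{j\ge1}\pi(x+jq)\le K/q$. The expected number of subsets in (3) is therefore at most $\sum_{q>q_0}K^3/q^2=O(K^3/q_0)$. Markov's inequality applies again.

For (4), we must account for different arguments with equal values. Apart from $k=x$, the equation $g\circ k=g$ has at most one solution in $\mathbb Q[x]$, and it is a reflection. Let $c$ be the natural number with $g(c-x)=g(x)$ if there is one, and let $c=-1$ otherwise. Put
$$\mathcal X^*=\{x\in\mathbb Z: x>c/2,\ \{x,c-x\}\cap\mathcal X\ne\emptyset\}.$$
For $x>c/2$ we have $\Pr(x\in\mathcal X^*)=1-(1-p_x-p_{c-x})^t$, where $p_j=0$ for $j<0$. Since $s\mapsto1-(1-s)^t$ is increasing and concave, this sequence has total variation at most $3$. Its sum $K^*$ lies between $K/2-1$ and $K$. As in (1), with high probability each class modulo $p$ contains $K^*/p+O(K^{3/4})$ elements of $\mathcal X^*$.

The map $g:\mathcal X^*\to V$ misses at most the value $g(c/2)$. An element of $\mathcal X^*$ that shares its value with another comes from an exceptional element of $\mathcal X$. By (2), we get $|V|=K^*+O(K^{3/4})$ and
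$$|\{v\in V:v\equiv b\}|=\nu_p(b)K^*/p+O(pK^{3/4}).$$
The estimate in (4) thus has error $O(p^2K^{-1/4})<1/2$. ∎

Say that $h$ *covers* $V$ if $V\subset h(\mathbb Q)$. The next lemma shows that covering is a reliable test, even when a scale is chosen after seeing the data.

**Lemma 15.** *Fix $1\le m\le N$ and a nonconstant $R\in\mathbb Q[u]$ of degree and bit length $N^{O(1)}$. With high probability, every $R(\lambda x^m)$ with $\lambda\in\mathbb Q^*$ that covers $V$ is a left factor of $g$.*

*Proof.* For $x\in\mathbb N$, let $T_x$ consist of the $x'>x$ that are exceptional for $z\mapsto R(\lambda z^m)$, for some nonzero rational solution $\lambda$ of $R(\lambda)=g(x)$. There are at most $\deg R$ such $\lambda$, each of bit length $(N\log(x+3))^{O(1)}$. Since $T_x$ has no elements below $x$, it is thin, uniformly in $x$.

By (9), the expected number of pairs $x,x'\in\mathcal X$ with $x'\in T_x$ is at most $N^{O(1)}K^{5/3}$. With high probability there are fewer than $K^2/3$ such pairs.

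Suppose that $R(\lambda_0z^m)$ covers $V$ but is not a left factor. Let $x\in\mathcal X$ satisfy $g(x)\ne R(0)$; this excludes at most $N$ elements. Then $g(x)=R(\lambda)$ for some $\lambda=\lambda_0z_0^m$ with $z_0\in\mathbb Q^*$. The polynomial $R(\lambda z^m)$ is equivalent to $R(\lambda_0z^m)$. So it too covers $V$ without being a left factor.

Hence every $x'\in\mathcal X$ above $x$ lies in $T_x$. By Lemma 14(1), this gives more than $K^2/3$ pairs, a contradiction. ∎

*Proof of Theorem 2.* The learner keeps a table with at most one polynomial of each degree up to $N$. To *test* a pair $(R,m)$, it picks $v\in V$ with $v\ne R(0)$ and computes the rational solutions $\lambda$ of $R(\lambda)=v$. If one of the polynomials $R(\lambda x^m)$ covers $V$ and the place for its degree is free, that polynomial is entered. By the rescaling used in Lemma 15, the test finds a covering scale whenever one exists.

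> **1.** Compute the histograms as in Lemma 14(4). Compute $\mathcal C$ and $\mathcal L$ by Theorem 13.
>
> **2.** Enter $x$ into the table, and test all pairs in $\mathcal L$. For each entry $h$, including those entered later, test all pairs $(h(s+u),\ell)$ with $s\in\mathbb Q$, $h(s)\in\mathcal C$ and $2\le\ell\le N$.
>
> **3.** Let $h$ be the entry of largest degree, translated so that its second-highest coefficient is zero. For $A\subset\mathbb Q$, put $\bar A=A\cup(-A)$ if $h$ is even, and $\bar A=A$ otherwise.
>
> **4.** For any three distinct rationals $z,z',z''$ in $h^{-1}(V)$, form $A=z+\lambda\mathbb Z$, where $\lambda\mathbb Z=(z'-z)\mathbb Z+(z''-z)\mathbb Z$. Among those $A$ with $V\subset h(A)$, choose one for which $\bar A$ has least density. Output $h(z+\lambda x)$.

Assume the conclusions of Lemma 14. Then the histograms are correct, so $\mathcal C$ and $\mathcal L$ depend only on $g$ and $N$.

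*All entries are left factors.* For each degree that occurs, fix the left factor whose right factor is monic with constant term zero. It has bit length $N^{O(1)}$. Consider the pairs that Step 2 would form from these representatives, together with those in $\mathcal L$. This is a family of $N^{O(1)}$ pairs that does not depend on the sample. With high probability Lemma 15 holds for all of them.

Suppose all entries so far are left factors. By Lemma 5(2), the next pair tested belongs to this family up to a rational scaling of $u$. Such a scaling does not affect Lemma 15. So the next entry is a left factor as well.

*The table reaches $g$.* Repeated use of Lemma 7 gives left factors $g=g_0,g_1,\dots,g_e$ with
$$g_i(x)=g_{i+1}\big((x-\mu_i)^{\ell_i}\big),$$
where $g_e$ is linear or balanced. A polynomial equivalent to $g_e$ enters the table, either initially or through $\mathcal L$.

Suppose an entry $h$ satisfies $g_{i+1}(u)=h(s+\lambda u)$. Then $h(s)=g_i(\mu_i)$ is a rational critical value of $g_i$, and hence of $g$. So the pair $(h(s+u),\ell_i)$ is tested. It has a covering scale, because $h(s+\lambda x^{\ell_i})=g_i(x+\mu_i)$. The table therefore gets an entry equivalent to $g_i$.

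By induction, the polynomial $h$ in Step 3 satisfies $g(x)=h(\alpha x+\beta)$ for some $\alpha,\beta\in\mathbb Q$.

*The range is correct.* Put $A_0=\beta+\alpha\mathbb Z$. We have $\sum_{q\text{ prime}}q^{-2}<1/2$. By Lemma 14(1) and (3), some three elements of $\mathcal X$ therefore lie in no common residue class modulo any $q\ge2$. So $A_0$ is among the progressions formed in Step 4, and it satisfies $V\subset h(A_0)$.

Let $A$ be any of these progressions with $V\subset h(A)$. The set
$$T=\{x\in\mathbb Z:\alpha x+\beta\in\bar A\}$$
contains every element of $\mathcal X$ that is not exceptional for $g$. It is a union of at most two residue classes with a common modulus $q$.

If $q>q_0$, one of these classes contains at least $K/3$ elements of $\mathcal X$, contradicting Lemma 14(3). So $q\le q_0$, and parts (1) and (2) of that lemma force $T=\mathbb Z$. Hence $\bar A\supset\bar A_0$.

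Both sets are periodic, so least density means $\bar A=\bar A_0$. The output has range $h(\bar A_0)=g(\mathbb Z)$. If $g$ has no reflection symmetry, then $h$ is not even and $A=A_0$. The output is then $g(\pm x+c)$ with $c\in\mathbb Z$.

*Running time.* Every entry other than $x$ arises from one of the fixed representatives by a linear substitution. Its value at $1$ lies in $V$. Its value at $0$ lies in $\mathcal C$ or is a constant term from $\mathcal L$. The substitution, and hence the entry, therefore has polynomial bit length. All steps take polynomial time on the events considered. Stopping the learner when it exceeds this bound makes it polynomial on every input. ∎

The learner can also decide for itself when it has seen enough values.

**Corollary 16.** *Let the distribution be admissible, unknown to the learner, and satisfy $f(x)>0$ for all $x$.*

1. *Given $N\ge2$ and $\delta$, a learner can stop after an expected number of at most $M'/f(M')$ values, where $M'=(N/\delta)^{O(1)}$. For each nonconstant target of length at most $N$, its output is as in Theorem 2 with probability at least $1-\delta$.*
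2. *Without a bound $N$, one learner identifies $g(\mathbb Z)$ in the limit with probability one, for every integer-valued $g$.*

*Proof.* Take $M$ from Theorem 2 for confidence $\delta/2$, and put $M_1=M+\lceil2M/\delta\rceil$. Draw until $M_1$ distinct values have appeared, say after $\tau$ draws. Then run the algorithm on $\tau$ fresh values.

Any $NM_1$ distinct arguments give at least $M_1$ values. Until that many arguments have appeared, each draw is new with probability at least $f(NM_1)$. Thus $\mathrm E\tau\le NM_1/f(NM_1)$, and $M'=2NM_1$ suffices.

At least $2M/\delta$ of the first $\tau$ arguments are at least $M$. By Markov's inequality, this happens within $M/f(M)$ draws with probability at most $\delta/2$. Otherwise $\tau f(M)\ge M$, and Theorem 2 applies. This proves (1).

For (2), conjecture a constant as long as only one value has appeared. Afterwards run (1) in stages $s=1,2,\dots$, with $N=2^s$ and $\delta=2^{-s}$. Almost surely every stage ends, and by the Borel–Cantelli lemma all but finitely many succeed. To obtain convergence, keep the old hypothesis whenever the new one is equivalent to it and has the same set $\bar A$, once both are expressed through the same $h$. ∎

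## 5 Conclusions

Under non-increasing distributions, the arguments of an integer-valued polynomial are not needed for efficient learning. Its range, which cannot be identified from worst-case positive data, can be found exactly with high probability from $M/f(M)$ random values. Here $M$ is polynomial in the degree, the bit length of the coefficients and $1/\delta$. Proposition 3 shows that a dependence on the tail $f$ is unavoidable.

The exponents produced by our proof are large, and we have not tried to optimize them. The least number of values that a polynomial-time learner needs remains open. So does the multivariate case, where there is no inverse series to work with.

## References

[1] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28:125–155, 1975.

[2] A. Bostan, F. Chyzak, G. Lecerf, B. Salvy and É. Schost. Differential equations for algebraic functions. *Proc. ISSAC*, 2007.

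[3] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13:99–124, 1998.

[4] M. Fried. On a conjecture of Schur. *Michigan Math. J.* 17:41–55, 1970.

[5] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra.* Third edition, Cambridge University Press, 2013.

[6] E. M. Gold. Language identification in the limit. *Information and Control* 10:447–474, 1967.

[7] H. Iwaniec and E. Kowalski. *Analytic Number Theory.* American Mathematical Society, 2004.

[8] S. Kopparty. Recovering polynomials over finite fields from noisy character values. arXiv:2601.07137, 2026.

[9] K. H. Leung and S. H. Man. On Schur rings over cyclic groups. *Israel J. Math.* 106:251–267, 1998; Part II, *J. Algebra* 183:273–285, 1996.

[10] A. Misseldine. Counting Schur rings over cyclic groups. arXiv:1508.03757.

[11] F. Pakovich and M. Muzychuk. Solution of the polynomial moment problem. *Proc. London Math. Soc.* 99:633–657, 2009.

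[12] M. Paredes and R. Sasyk. Effective Hilbert's irreducibility theorem for global fields. arXiv:2202.10420.

[13] C. Pommerenke. *Univalent Functions.* Vandenhoeck & Ruprecht, 1975.

[14] R. Reischuk and T. Zeugmann. Learning one-variable pattern languages in linear average time. *Proc. COLT*, pp. 198–208, 1998.

[15] J. F. Ritt. Prime and composite polynomials. *Trans. Amer. Math. Soc.* 23:51–66, 1922.

[16] F. Stephan and T. Zeugmann. Average-case complexity of learning polynomials. *Proc. COLT*, pp. 59–68, 2000.

[17] G. Turnwald. On Schur's conjecture. *J. Austral. Math. Soc. Ser. A* 58:312–357, 1995.

[18] S. Vivek, S. Murthy and D. Kumaraswamy. Integer polynomial recovery from outputs and its application to cryptanalysis of a protocol for secure sorting. IACR Cryptology ePrint Archive, 2022.
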